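# A Short Proof of the Bounds for Unbounded One-Way Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-way trading, a seller divides a fixed stock among buyers who arrive online, each with a unit price. Let $r^*$ be the highest price divided by the first. Chin, Fu, Jiang, Ting and Zhang proved that, for every integer $h\ge1$ and every $\epsilon>0$, a seller who knows no bound on the prices can achieve competitive ratio $O(\log r^*\cdots\log^{(h-1)}r^*\,(\log^{(h)}r^*)^{1+\epsilon})$ when $\log^{(h)}r^*>1$, and a constant ratio otherwise. They also proved the corresponding lower bound with $\epsilon=0$.

We give a short, self-contained proof of both bounds. The algorithm sets aside one lot of the stock for each power of two. Its analysis also covers buyers with quotas, provided that no price is below the first one. The lower bound, which extends to randomized sellers, comes from one geometric series: over the price sequences $1,2,4,\dots,2^k$, the reciprocals of any seller's competitive ratios add up to at most 2.

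## 1 Introduction

The *one-way trading problem* of El-Yaniv et al. [6] asks how to sell a divisible asset at prices that the seller can neither set nor foresee. Converting one currency into another is the standard example. Selling early risks missing a much higher price, and waiting risks being left with the stock.

Formally, the seller has one unit of product, and buyers $u_1,u_2,\dots$ arrive one at a time. Buyer $u_i$ announces a price $p_i>0$, and the seller immediately chooses the amount to sell to him. The sequence may end at any moment without warning. We scale the prices so that $p_1=1$ and write $r^*=\max_i p_i$. In the variant with *quotas*, each buyer also announces the largest amount he will take.

Let ALG be the seller's revenue and OPT the best revenue in hindsight. Without quotas, $\mathrm{OPT}=r^*$. The *competitive ratio* on an input is $\mathrm{OPT}/\mathrm{ALG}$, taken to be infinite if $\mathrm{ALG}=0$. For a randomized seller, ALG denotes expected revenue. We use natural logarithms and write $\ln^{(i)}$ for the $i$-fold iterate.

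**Previous results.**
El-Yaniv et al. [6] showed that the optimal ratio is $\Theta(\log(M/m))$ when the prices lie in a known interval $[m,M]$. They also treated the case where $M/m$ is unknown. Their paper includes an argument, credited to Levin, that mixes selling thresholds placed at powers of two. Grouping requests into geometric classes is also the basis of the classify-and-randomly-select method [1, 7].

Chin et al. [2, 3] proved the bounds stated in the abstract. In [2], the algorithm sells according to a continuous density, and quotas require a modified algorithm that is deferred to an appendix. The lower bound uses an adversary that compares cumulative sales with a divergent series. It then estimates the revenue by means of a growth inequality, proved by induction on $h$. Lu, Teng and Yu [8] had earlier obtained upper and lower bounds of the same form for truthful single-item auctions.

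The closest argument to ours is that of Dawid et al. [4, 5]. They show that an investor with initial capital 1 can guarantee an increasing function $F\ge0$ of the running maximum price if and only if $\int_1^\infty F(y)y^{-2}\,dy\le1$. For sufficiency, they represent $F$ by a measure on thresholds and apply Fubini's theorem. For necessity, the proof in [4] approximates $F$ by a step function on a geometric grid and uses backward induction. Their criterion is exact, and it does not involve quotas.

**Our Contribution.**
We reprove the upper and lower bounds of [2] from two facts about a non-decreasing function $Q:[1,\infty)\to(0,\infty)$.

- If $\sum_{k\ge0}1/Q(2^k)\le1$, then some algorithm has ratio at most $2Q(r^*)$ on every input without quotas (Lemma 1).
- If some algorithm has ratio at most $Q(r^*)$ on every such input, then $\sum_{k\ge0}1/Q(2^k)\le2$ (Lemma 3).

Each proof takes a few lines and uses no calculus. The iterated logarithms enter only through the classical test for Bertrand's series, which we prove by one substitution (Lemma 2).

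Without quotas, our algorithm is essentially Levin's. The two facts above are a dyadic form of the criterion of Dawid et al., and Lemma 3 is in substance the inequality that their backward induction gives on a grid of ratio 2. Our contribution is the shorter route, which saves work in three places.

1. Lemma 3 is read directly off the definition of revenue. It replaces the revenue estimate and the inductive growth inequality of [2, Lemmas 3 and 4], and it needs neither the step-function approximation nor the backward induction of [4].
2. Sampling $Q$ at powers of two loses only a constant factor. It removes the density of [2] and the representing measure of [4], together with the requirement in [4] that $r/Q(r)$ be increasing.
3. Keeping the lots separate lets the same algorithm and the same inequality handle quotas.

These comparisons concern the proofs in [2, 4, 5]. We have seen only the abstracts of [3] and [8].

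For quotas we follow the convention of [2] that $p_1$ is treated as the lowest price, so we assume that no buyer offers less. Remark 2 shows that the quota bound is false without this assumption. Remark 1 gives a bound that holds for arbitrary prices.

## 2 Upper bound

Prices within a factor of two of each other are almost equally good. We therefore group them into classes and give each class its own share of the stock. A buyer is in *class $k$* if his price lies in $[2^k,2^{k+1})$.

Let $Q:[1,\infty)\to(0,\infty)$ be non-decreasing, and suppose that

$$\sum_{k\ge0}\frac1{Q(2^k)}\le1. \tag{1}$$

Condition (1) says that the lots in the following algorithm fit into one unit of product.

> **Algorithm 1: Selling by lots**
>
> For each $k\ge0$, set aside a lot of size $w_k=1/Q(2^k)$.
>
> When a buyer of class $k\ge0$ arrives, sell him as much of what remains in lot $k$ as he will take. Sell nothing at prices below 1.

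**Lemma 1.** *Algorithm 1 has competitive ratio at most $2Q(r^*)$ on every input without quotas, and on every input with quotas in which no price is below $p_1$.*

*Proof.* In both cases, some optimal solution sells only at prices of at least 1. Let $y_k$ be the amount it sells to class $k$, so that $\mathrm{OPT}\le2\sum_k2^ky_k$.

The algorithm either empties lot $k$ or gives every buyer of class $k$ all that he will take. Hence it sells at least $\min(w_k,y_k)$ to that class. This is at least $w_ky_k$, since both numbers lie in $[0,1]$. If $y_k>0$, then $2^k\le r^*$, and so $w_k\ge1/Q(r^*)$. Therefore

$$\mathrm{ALG}\ \ge\ \sum_k2^kw_ky_k\ \ge\ \frac1{Q(r^*)}\sum_k2^ky_k\ \ge\ \frac{\mathrm{OPT}}{2Q(r^*)}.\qquad\square$$

It remains to choose $Q$. The same family of functions will serve for both bounds.

**Definition 1.** Let $h\ge1$ be an integer, let $\epsilon\ge0$ and $c\ge1$, and let $b_h$ be the number with $\ln^{(h)}b_h=1$. For $r>b_h$, put

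$$G_{h,\epsilon}(r)=\ln r\cdot\ln^{(2)}r\cdots\ln^{(h-1)}r\cdot(\ln^{(h)}r)^{1+\epsilon},$$

which means $(\ln r)^{1+\epsilon}$ when $h=1$. Define

$$Q_{h,\epsilon,c}(r)=\begin{cases}1&\text{if }1\le r\le b_h,\\ c\,G_{h,\epsilon}(r)&\text{if }r>b_h.\end{cases}$$

For $r>b_h$, every factor of $G_{h,\epsilon}(r)$ is increasing and exceeds 1. Thus $Q_{h,\epsilon,c}$ is non-decreasing.

**Lemma 2.** *The sum $S=\sum_{k\ge0}1/Q_{h,\epsilon,c}(2^k)$ is infinite if $\epsilon=0$. If $\epsilon>0$, then $S\le1+\frac1{\ln2}\left(\ln b_h+\frac1{c\epsilon}\right)$.*

*Proof.* Write $Q=Q_{h,\epsilon,c}$. The function $1/Q(2^x)$ is non-increasing and equals 1 at $x=0$. Hence $I\le S\le1+I$, where

$$I=\int_0^\infty\frac{dx}{Q(2^x)}=\frac1{\ln2}\int_1^\infty\frac{dr}{rQ(r)}=\frac1{\ln2}\left(\ln b_h+\frac1c\int_1^\infty\frac{dy}{y^{1+\epsilon}}\right).$$

In the last step we substituted $y=\ln^{(h)}r$ on the range $r>b_h$, using $dy=dr/(r\ln r\cdots\ln^{(h-1)}r)$. The final integral is infinite for $\epsilon=0$ and equals $1/\epsilon$ for $\epsilon>0$. $\square$

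**Theorem 1.** *Let $h\ge1$ be an integer, let $\epsilon>0$, and put $\Gamma_h=5+3\ln b_h$. There is a deterministic online algorithm $A_{h,\epsilon}$ whose competitive ratio on inputs without quotas is at most $\Gamma_h$ if $r^*\le b_h$, and at most*

$$\Gamma_h\left(1+\frac1\epsilon\right)\ln r^*\cdots\ln^{(h-1)}r^*\,(\ln^{(h)}r^*)^{1+\epsilon}$$

*if $r^*>b_h$.*

*Proof.* Take $c=1+1/\epsilon$. Since $c\epsilon>1$ and $1/\ln2<3/2$, Lemma 2 gives $S\le\Gamma_h/2$. So $Q=\frac12\Gamma_hQ_{h,\epsilon,c}$ satisfies (1). Let $A_{h,\epsilon}$ be Algorithm 1 with this $Q$, and apply Lemma 1. $\square$

Lemma 1 already allows quotas, so the same proof gives the following.

**Theorem 2.** *The algorithm $A_{h,\epsilon}$ satisfies the bounds of Theorem 1 on every input with quotas in which no price is below $p_1$.*

**Remark 1.** With quotas and arbitrary positive prices, a variant achieves twice the bounds of Theorem 1, with $r^*$ replaced by $\bar r=\max_ip_i/\min_ip_i$. For each $k\ge0$, give classes $k$ and $-k-1$ a lot of size $w_k/2$ each, and serve every buyer from the lot of his class. If either class contains a buyer, then $2^k\le\bar r$, because $p_1=1$. Every nonempty class therefore has a lot of size at least $1/(2Q(\bar r))$. The proof of Lemma 1, summed over all integer classes, gives ratio at most $4Q(\bar r)$.

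## 3 Lower bound

The adversary needs no quotas and only keeps doubling the price. A sale then loses half of its value relative to the optimum at each later step, so it can help the seller for only a short time.

> **Algorithm 2: Doubling adversary, with parameters $h$ and $C\ge1$**
>
> Offer the prices $1,2,4,\dots$ in order.
>
> Stop after the first price $2^k>b_h$ at which the seller's (expected) revenue is less than $2^k/(C\,G_{h,0}(2^k))$.

We must show that the adversary stops. Fix any online algorithm, deterministic or randomized. Let $\rho_k$ be its competitive ratio on the sequence $\sigma_k=(1,2,4,\dots,2^k)$.

**Lemma 3.** $\displaystyle\sum_{k\ge0}\frac1{\rho_k}\le2.$

*Proof.* Let $x_j$ be the (expected) amount sold at price $2^j$. Because the algorithm is online, $x_j$ is the same on every $\sigma_k$ with $k\ge j$. Because there is one unit of product, $\sum_jx_j\le1$. On $\sigma_k$ the revenue is $\sum_{j\le k}2^jx_j$ and the optimum is $2^k$. All terms being non-negative,

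$$\sum_{k\ge0}\frac1{\rho_k}=\sum_{k\ge0}\sum_{j\le k}2^{j-k}x_j=\sum_{j\ge0}x_j\left(1+\frac12+\frac14+\cdots\right)\le2.\qquad\square$$

**Theorem 3.** *Let $h\ge1$ be an integer and let $C\ge1$. For every online algorithm, deterministic or randomized, there are infinitely many $k$ such that the input $\sigma_k$ has $r^*=2^k>b_h$ and the competitive ratio on it exceeds*

$$C\,\ln r^*\cdot\ln^{(2)}r^*\cdots\ln^{(h)}r^*.$$

*In particular, Algorithm 2 stops.*

*Proof.* Otherwise $1/Q_{h,0,C}(2^k)\le1/\rho_k$ for all but finitely many $k$. By Lemma 3, the series $\sum_k1/Q_{h,0,C}(2^k)$ would then converge, contrary to Lemma 2. $\square$

Theorem 3 of [2] is stated with $h+1$ logarithmic factors, and follows by replacing $h$ with $h+1$.

**Remark 2.** The assumption on prices in Theorem 2 cannot be dropped. Let the first buyer have price 1 and quota $2^{-n}$. Follow him with buyers of quota 1 at the prices $2^{-n},2^{1-n},\dots,2^{k-n}$, where $0\le k\le n$. Each of these $n+1$ inputs has $r^*=1$, and the $k$-th has $\mathrm{OPT}\ge2^{k-n}$.

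Now sum $\mathrm{ALG}/\mathrm{OPT}$ over these inputs. The first buyer contributes at most $\sum_k2^{-k}\le2$. The other buyers contribute at most 2, by the calculation in Lemma 3. So on one of the inputs the ratio is at least $(n+1)/4$, although $r^*=1$.

## 4 Conclusion

Both bounds for unbounded one-way trading reduce to the convergence of one series. For a non-decreasing $Q:[1,\infty)\to(0,\infty)$, Lemmas 1 and 3 show that a ratio of at most a constant times $Q(r^*)$ is achievable on all inputs without quotas exactly when $\sum_k1/Q(2^k)$ converges. Randomization does not change this condition, and neither do quotas when the first price is the lowest. The iterated logarithms in the theorem of Chin et al. come from the boundary between convergence and divergence in Bertrand's series.

## References

1. Baruch Awerbuch, Yair Bartal, Amos Fiat, Adi Rosén. Competitive non-preemptive call control. In Proceedings of the 5th Annual ACM-SIAM Symposium on Discrete Algorithms, 1994.
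2. Francis Y. L. Chin, Bin Fu, Minghui Jiang, Hing-Fung Ting, Yong Zhang. Competitive algorithms for unbounded one-way trading. In Algorithmic Aspects in Information and Management (AAIM), 2014.
3. Francis Y. L. Chin, Bin Fu, Jiuling Guo, Shuguang Han, Jueliang Hu, Minghui Jiang, Guohui Lin, Hing-Fung Ting, Luping Zhang, Yong Zhang, Diwei Zhou. Competitive algorithms for unbounded one-way trading. Theoretical Computer Science 607, pp. 35–48, 2015.
4. A. Philip Dawid, Steven de Rooij, Glenn Shafer, Alexander Shen, Nikolai Vereshchagin, Vladimir Vovk. Insuring against loss of evidence in game-theoretic probability. Statistics and Probability Letters 81, 2011. arXiv:1005.1811.
5. A. Philip Dawid, Steven de Rooij, Peter Grünwald, Wouter M. Koolen, Glenn Shafer, Alexander Shen, Nikolai Vereshchagin, Vladimir Vovk. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.
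6. Ran El-Yaniv, Amos Fiat, Richard M. Karp, Gordon Turpin. Optimal search and one-way trading online algorithms. Algorithmica 30(1), pp. 101–139, 2001.
7. Richard J. Lipton, Andrew Tomkins. Online interval scheduling. In Proceedings of the 5th Annual ACM-SIAM Symposium on Discrete Algorithms, 1994.
8. Pinyan Lu, Shang-Hua Teng, Changyuan Yu. Truthful auctions with optimal profit. In Internet and Network Economics (WINE), pp. 27–36, 2006.
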